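# Fault-tolerant sampling of quantum circuit Born machines with few additional qubits under weak noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Error mitigation can lower the noise of a quantum circuit Born machine, but the mitigated model returns signed weights rather than samples, at a cost exponential in the number of faults. Fault tolerance has neither drawback, but its standard constructions multiply the number of qubits. We show that under weak noise a small additive number of qubits is enough. Any circuit with $n$ qubits and depth $D$ can be sampled to total variation error $\delta$ in one execution, using $n+(1+\epsilon n)\,\mathrm{polylog}(nD/\delta)$ qubits and depth $D\,\mathrm{polylog}(nD/\delta)$. Here every location, including idle ones, suffers local stochastic noise of rate $\epsilon$ below a constant. We assume all-to-all connectivity, mid-circuit measurement and reset, and a noiseless polynomial-time classical controller whose latency is not counted. For $\epsilon=O(1/n)$, polylogarithmically many additional qubits therefore suffice. Order $\epsilon n$ additional qubits are necessary for any simulation that, like ours, also preserves an unknown input state.

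## 1 Introduction

A quantum circuit Born machine (QCBM) is a generative model whose samples are the measurement outcomes of a parameterized circuit [1]. Ngo, Nguyen, Seo, Xing and Thai [2] recently proposed to treat its noise level as a regularization parameter. They lower the hardware noise to a chosen level with probabilistic error reduction (PER) [3, 4], and they bound the generalization gap under the assumption that the remaining noise is nearly white.

Three obstacles stand between this proposal and a generator with a freely chosen noise level. Below the hardware level, PER gives access only to weighted averages, so the model can no longer generate. Its cost in executions is exponential in the number of faults removed. Finally, the white-noise approximation is proved for random circuits with error rate $\epsilon\ll1/(n\log n)$ [5], whereas trained circuits are not random.

Each obstacle has been studied. Quasi-probability methods have been extended to sampling, with worst-case guarantees that depend on the number of outcomes [6, 7]. Twirling whitens some errors of non-Clifford gates but not others [8]. Error detection returns true samples but discards all except an exponentially small fraction of runs [9, 10]. Broad classes of mitigation protocols provably have exponential cost [11, 12].

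Fault tolerance avoids these problems by using more qubits. The threshold theorem multiplies their number by a polylogarithmic factor [13, 14]. Gottesman [15] and Fawzi, Grospellier and Leverrier [16] reduced this to any fixed factor above one, for sufficiently small noise and with gates executed sequentially. Later schemes combine a constant factor in space with a small overhead in time [17–19]. High-rate block codes [20] and flag circuits [21] need few ancillas, but with few ancillas they read long checks slowly while idle errors accumulate. The capacity lower bound [22], in contrast, demands only a vanishing fraction of additional qubits as $\epsilon\to0$. This leaves two questions:

(i) how many additional qubits are needed to remove the noise in the weak-noise regime where mitigation is used?

(ii) can the circuit still run in parallel when there are far fewer ancillas than data qubits?

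We answer both up to polylogarithmic factors, in the hardware model of Section 2.1. Our contributions are the following.

- **Additive qubit overhead.** Every circuit can be made fault tolerant with $(1+\epsilon n)\,\mathrm{polylog}$ additional qubits and a polylogarithmic factor in depth, with idle qubits as noisy as gates. We know of no earlier scheme with polylogarithmically many additional qubits at $\epsilon=\Theta(1/n)$ under such noise, even with a larger slowdown.
- **Samples at every noise level.** A QCBM can then be sampled at any white-noise level, for all parameter values, with one execution per sample. Only an upper bound on the error rate is needed.
- **Near-optimality.** A simulation that preserves unknown states must use order $\epsilon n$ additional qubits or a quasi-probability norm exponential in $\epsilon n$.

We use cat states and repeated syndrome measurement [23], BCH codes [24] and the transversal $T$ gate of the 15-qubit code [25]. Our encoding is a form of coherent Pauli check [9]. Spreading a transversal $T$ gate over time has a precedent in magic state distillation [26], and computing a function from correlated maskings of its input goes back to instance hiding [27]. The new steps are a code that corrects the high-weight errors caused by in-place parity trees, and a gadget in which one short key protects a whole layer of non-Clifford gates.

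## 2 Results

### 2.1 Preliminaries

**Born machines and mitigation.** Let $U(\theta)$ be an $n$-qubit circuit of depth $D$ made of one- and two-qubit gates. Its ideal distribution and its white-noise version at level $\gamma\in[0,1]$ are
$$
q^0_\theta(x)=|\langle x|U(\theta)|0^n\rangle|^2,\qquad q^\gamma_\theta(x)=(1-\gamma)q^0_\theta(x)+\gamma2^{-n}.
$$
In Ref. [2], each two-qubit gate is followed by Pauli errors on its qubits. If $\lambda$ is the expected number of errors, cancelling them all multiplies the number of executions by about $e^{4\lambda}$. The training loss is the maximum mean discrepancy $\mathrm{MMD}_\kappa$ for a positive semidefinite kernel $\kappa$ with values in $[0,1]$.

**Hardware model.** In each time step, every qubit takes part in one *location*. A location is a preparation or reset, a single-qubit measurement, an idle step, or a gate on one qubit or on any pair of qubits. A noiseless classical controller reads the measurement outcomes and chooses Pauli corrections. Its running time does not count towards the depth.

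Noise is *local stochastic of rate $\epsilon$* if a random set $F$ of faulty locations satisfies
$$
\Pr[S\subseteq F]\le\epsilon^{|S|}\quad\text{for every set }S\text{ of locations}.
$$
A faulty location performs an arbitrary operation on its qubits and on an environment shared by all faulty locations. The model of Ref. [2] is a special case, with $\epsilon$ twice its largest Pauli error rate.

### 2.2 Additional qubits replace the sampling overhead

Our main result applies to every circuit.

**Theorem 1 (Fault tolerance with additive overhead).** *There are constants $c,\epsilon_0>0$ such that the following holds in the hardware model above. Let $U$ be an $n$-qubit circuit of depth $D$, let $0<\delta\le1/2$ and $\epsilon\le\epsilon_0$, and put $L=\log_2(4nD/\delta)$. There is a circuit with at most*
$$
n+(1+\epsilon n)L^c\ \text{ qubits}\qquad\text{and depth at most}\qquad DL^c
$$
*that has the following properties under every local stochastic noise of rate $\epsilon$.*

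*(a) One execution, without postselection, returns a string whose distribution is within total variation distance $\delta$ of $|\langle x|U|0^n\rangle|^2$.*

*(b) If its initialization and final measurement are replaced by noiseless encoding and decoding maps, it applies $U$ to an arbitrary input with error at most $\delta$ in half the diamond norm.*

*The compiler and the controller run in time polynomial in $nD/\delta$.*

The new content lies in the range where $\epsilon$ is below an inverse power of $L$. For larger $\epsilon$, the stated bound follows from the threshold theorem.

To compare with mitigation, suppose that the error rates are uniform and that every qubit takes part in a two-qubit gate. Then $\epsilon n=O(\lambda)$, so $(1+\lambda)L^{O(1)}$ additional qubits replace the factor $e^{4\lambda}$. In particular, whenever full cancellation has polynomial cost, polylogarithmically many qubits suffice. They also suffice far beyond that range. At $\epsilon=1/n$, a dense circuit of depth $n$ costs $e^{\Theta(n)}$ executions to cancel, but it can be sampled to inverse-polynomial error in one execution on $n+\mathrm{polylog}(n)$ qubits.

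**Corollary 1 (Samples at any white-noise level).** *With the assumptions and resources of Theorem 1, for every $\theta$ and $\gamma$, one execution returns a sample from a distribution $\tilde q^\gamma_\theta$ with*
$$
\mathrm{TV}(\tilde q^\gamma_\theta,q^\gamma_\theta)\le\delta,\qquad \mathrm{MMD}_\kappa(\tilde q^\gamma_\theta,q^\gamma_\theta)\le\sqrt2\,\delta .
$$

The white noise is added classically after the hardware noise has been removed. The generalization bound of Ref. [2, Theorem 2] uses its scrambling assumption only through this MMD mismatch. For the compiled model, it therefore holds with mismatch $\sqrt2\,\delta$ and without that assumption.

The term $\epsilon n$ cannot be avoided in Theorem 1(b). The next statement is an elementary dimension count in the spirit of Ref. [22], and it also allows signed combinations of circuits.

**Theorem 2 (Qubits or exponential overhead).** *Let each $\Phi_j$ be a completely positive, trace-nonincreasing map on $n$ qubits of the following form. It encodes into $n+k$ qubits and any amount of classical data, replaces each qubit independently by the maximally mixed state with probability $\epsilon$, and decodes. If a real combination $\sum_j\eta_j\Phi_j$ with $\sum_j|\eta_j|\le\Gamma$ has entanglement fidelity at least $1/2$ with a unitary channel, then*
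$$
k+\log_2\Gamma\ \ge\ \epsilon n/2-1 .
$$

Take $\Gamma=1$ and put all the noise in the first time step. Any circuit with property (b) then needs at least $\epsilon n/2-1$ additional qubits.

### 2.3 Checking and computing in place

A rough count shows the difficulty. If $k$ ancillas read the data qubits one at a time, one pass takes $n/k$ steps. About $\epsilon n^2/k$ idle errors occur meanwhile, and $k$ check bits cannot locate more than about $k$ of them. Such a design needs $k\gtrsim n\sqrt\epsilon$, which is $\sqrt n$ at $\epsilon=1/n$. To do better, we let the data qubits carry out most of the work.

**Parity trees.** A tree of CNOT gates computes a long parity inside the data register in logarithmic depth. One fault in the tree can damage a constant fraction of the register. The damage, however, is always the measured check restricted to an interval, together with a few single-qubit errors. For BCH checks, such errors become sparse after multiplication by a low-degree polynomial. A short syndrome therefore identifies them.

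**An asymmetry between errors.** A tree that measures a $Z$-type check spreads phase errors but hardly spreads bit flips. After these checks have been corrected, only a few individual bit flips remain. The long phase errors commute with diagonal gates, so a layer of $T$ and CZ gates can now be applied directly. A Hadamard gate on all qubits later turns the phase errors into bit flips, and the next correction removes them.

**Gates that are transversal in time.** The data register holds the logical string plus a pad generated by a short key in superposition. We apply the same physical diagonal layer $m$ times and change the pad between applications. The $m$ values taken by each data qubit form a word of a code with a transversal $T$ gate. The accumulated phase is then exactly the logical phase. Each phase error leaves a record on the key, which we read afterwards.

## 3 Discussion

At error rates of order $1/n$, the qubit cost of fault tolerance is additive and polylogarithmic, and the slowdown is polylogarithmic as well. This range contains the one in which the white-noise approximation has been proved [5]. The exponential lower bounds for mitigation [11, 12] are not contradicted, because our circuit removes entropy during the computation. For $\epsilon$ below an inverse power of $L$, only the additional qubits are measured or reset in the course of the computation.

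The result has several limitations. It is asymptotic, and the exponent $c$ is large, so it offers no saving at the 10 to 12 qubits simulated in Ref. [2]. It uses all-to-all connectivity and ignores classical latency. It does not improve on constant-overhead schemes when $\epsilon$ is fixed and $n\to\infty$. Finally, Theorem 2 concerns simulations that preserve unknown states. We prove no lower bound for sampling alone.

It remains open whether the logarithmic factors can be reduced to $O(\epsilon n\log(1/\epsilon)+L)$ additional qubits, and whether a similar overhead is possible with geometrically local gates.

## 4 Methods

This section specifies the construction and states its lemmas. Supplementary Notes 1–4 contain the complete proofs. Bit strings are added over $\mathbb F_2$, and $|e|$ denotes Hamming weight.

### 4.1 The code

The logical qubits are divided into blocks of even size $b$. Each block will tolerate $t$ faults per round. Put $w=104t$ and $d=2w+1$.

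**Check matrix.** Let $\mu$ be the least positive integer with $2^\mu>b+2w\mu$. Let $\alpha$ be a primitive element of $\mathbb F_{2^\mu}$, and put $R=8w^3\mu^2$. For $1\le s\le R$, expand the sequence $(\alpha^{s\nu})_{0\le\nu<b}$ into $\mu$ binary rows in a fixed basis. The matrix $A$ contains each of these rows $d$ times. Its rows are $a_1,\dots,a_r$, where $r=dR\mu$. We call a row index a *track*.

A *segment* is a row of $A$ with all entries outside some interval set to zero. An *atom* is a segment on the data register or a unit vector on any register. A vector has *size* at most $w$ if it is a sum of at most $w$ atoms. The $X$-size and $Z$-size of $Z^gX^e$ are the sizes of $e$ and $g$.

**Lemma 1 (Decoding segments).** *If $e\in\mathbb F_2^b$ has size at most $w$ and $|\eta|\le w$, then $Ae+\eta$ determines $e$. It can be found in time $(R+1)^w\,\mathrm{poly}(b,w)$.*

*Proof sketch.* Every row obeys a linear recurrence of order at most $\mu$. Applying the recurrences of the rows involved leaves only terms near the ends of the segments.

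**Encoding.** A block has a data register $\mathsf V$ of $b$ qubits and two registers $\mathsf Y,\mathsf P$, each with $r$ groups of $d$ qubits. Let $\mathrm{rep}$ repeat each bit $d$ times, and let $\mathrm{par}$ take the parity of each group. For $K\in\mathbb F_2^{r\times r}$, define the isometry
$$
\mathrm{Enc}_K|x\rangle\ \propto\sum_{y\in\mathbb F_2^r}\ \sum_{p:\ \mathrm{par}(p)=Ax+Ky}|x+A^{\mathsf T}y\rangle_{\mathsf V}\,|\mathrm{rep}(y)\rangle_{\mathsf Y}\,|p\rangle_{\mathsf P}.\tag{1}
$$

During a gate, the block has further groups that each hold a repeated bit. The data register then holds $v=x+A^{\mathsf T}c$, where the *current key* $c$ consists of $r$ of the repeated bits. Between gates, $c=y$.

The *checks* are the equalities of neighbouring bits in every repeated group, together with the $r$ equations
$$
Av+\mathrm{par}(p)+AA^{\mathsf T}c+Ky=0.\tag{2}
$$
In these equations, $c$ and $y$ are read from their first copies. A flip pattern is *trivial* if it is supported on $\mathsf P$ and has even weight in each group. Trivial flips fix the states (1).

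**Lemma 2 (Properties of the code).**

*(a) Hadamard gates on $\mathsf V,\mathsf Y,\mathsf P$, followed by exchanging the names of $\mathsf Y$ and $\mathsf P$, map $\mathrm{Enc}_K$ to $\mathrm{Enc}_{K'}H^{\otimes b}$, where $K'=K^{\mathsf T}+AA^{\mathsf T}$.*

*(b) The values of the checks determine any flip pattern of size at most $w$, up to a trivial pattern.*

*(c) If Pauli operators $E,E'$ on $\mathsf V,\mathsf Y,\mathsf P$ have $X$- and $Z$-sizes at most $w$, then $\mathrm{Enc}_K^\dagger E^\dagger E'\,\mathrm{Enc}_K$ is a multiple of the identity.*

### 4.2 Fault-tolerant primitives

Fix the set of faulty locations and purify the environment. Each faulty location expands into terms consisting of the ideal location, a Pauli error on its qubits, and an operator on the environment. The Pauli error precedes a measurement and follows any other location. A *branch* fixes these Pauli errors and all measurement outcomes. Statements about a branch hold up to a scalar, possibly zero, that does not depend on the logical input.

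To obtain a *stable syndrome* for a list of checks, we make $(t+1)^2$ passes through the list. We take the first syndrome that is reported in $t+1$ consecutive passes.

For a nonzero row $a_i$, the *parity tree* $G_i$ acts on the support of $a_i$, listed in increasing order. At each level it pairs consecutive surviving qubits, adds the first of each pair to the second, and retires the first. The last survivor is the *root*, and it holds $a_i\cdot v$. The tree $\tilde G_i$ is $G_i$ with control and target exchanged in every CNOT. Trees and root couplings are omitted for zero rows.

- **Prepare$(\mathcal C)$** produces the uniform superposition $|\mathcal C\rangle$ over a binary linear code. It starts from $|+\cdots+\rangle$ and obtains a stable syndrome, measuring each parity check by CNOT gates onto one ancilla. It then applies any flip pattern with that syndrome.
- **Add$(u,i)$** applies $\tilde G_i$, a CNOT from qubit $u$ to the root, and $\tilde G_i^{-1}$. Ideally this is $X^{a_i}$ controlled by $u$.
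- **Check** measures one check of a block. It prepares a cat state with Prepare and applies Hadamard gates, giving the uniform superposition of even-weight strings. If the check involves $a_i\cdot v$, it applies $G_i$ and uses the root for that term. Each qubit of the check is added to its own ancilla, and the tree is undone. The ancillas are measured in the $Z$ basis and their parity is reported.
- **Correct** obtains a stable syndrome using Check and applies the flips given by Lemma 2(b).
- **Initialize** starts $\mathsf V,\mathsf Y,\mathsf P$ in $|+\cdots+\rangle$. It obtains a stable syndrome using Check, with $K=0$ and $c=y$, and applies any flip pattern with that syndrome.

**Lemma 3 (Effect of faults).** *Suppose that a call contains $f\le t$ faults. In every branch the following hold.*

*(a) Prepare outputs $Z^gX^e|\mathcal C\rangle$ with $|e|\le f$. If $f=0$, then $g=0$.*

*(b) Add and Check act as their ideal versions, preceded and followed by errors with a total of at most $4f$ atoms of each type. For Check, all $X$ atoms are single qubits. The reported outcome may be wrong only if $f>0$.*

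*(c) Let $|\varphi\rangle$ be supported on strings that satisfy the checks, and let $e$ have size at most $w-4f$. Correct maps $X^e|\varphi\rangle$ to $Z^gX^{e'+e''}|\varphi\rangle$, where $g$ has size at most $4f$, $|e'|\le4f$, and $e''$ is trivial.*

*(d) Initialize outputs $\mathrm{Enc}_0|+\rangle^{\otimes b}$ with an error of $X$- and $Z$-size at most $4f$.*

*Proof sketch.* Every wire of $G_i$ holds the parity of a segment, and flipping one wire amounts to flipping at most two inputs. A stable syndrome is the true syndrome at the time of some fault-free pass.

### 4.3 One round of the computation

A *phase layer* $\Lambda$ consists of powers of $T=\mathrm{diag}(1,e^{i\pi/4})$ on single qubits and CZ gates on disjoint pairs. We require each block to be joined to at most one other block. Merging the gates on each pair, a phase layer takes one time step. A *round* applies a phase layer and then a Hadamard gate to every logical qubit.

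We use the following known property of the concatenated 15-qubit code [25].

**Lemma 4 (Code for the keys).** *There is a linear code $C\subseteq\mathbb F_2^m$ with $m=O(w^3)$ such that:*

*(a) $|z|\equiv x\pmod 8$ for $x\in\{0,1\}$ and every $z\in x\mathbf 1+C$;*

*(b) every vector in $C^\perp$ of weight at most $2w$ has even weight.*

> **Algorithm 1. One round, run in all blocks simultaneously**
>
> 1. For each track $i$, prepare a key register in the state $\sum_{c_i\in C}|\mathrm{rep}(c_i)\rangle$. Write $c_i^{(j)}$ for bit $j$ of $c_i$, and put $c_i^{(0)}=c_i^{(m+1)}=y_i$.
> 2. For $j=1,\dots,m+1$:
>    - *Switch keys.* For $i=1,\dots,r$ in turn, run Add on track $i$ from the first copy of $c_i^{(j-1)}$, and then from the first copy of $c_i^{(j)}$.
>    - *Apply the layer.* If $j\le m$, run Correct with current key $c^{(j)}$. Then apply $\Lambda$ to the physical data qubits.
> 3. Measure key register $i$ in the $X$ basis, with outcome $o_i$. Search for $g_i'\in\mathrm{par}(o_i)+C^\perp$ with $|g'_i|\le w$. If one is found and its weight is odd, apply $Z$ to the first copy of $y_i$.
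> 4. Apply Hadamard gates to $\mathsf V,\mathsf Y,\mathsf P$. Exchange the names of $\mathsf Y$ and $\mathsf P$, and replace $K$ by $K'$.

A Pauli error is *admissible* if its $X$-size is at most $48t$ and its $Z$-size is at most $8t$ in every block. A faulty gate between two blocks counts as a fault in both. We also write $\mathrm{Enc}_K$ for the tensor product over blocks.

**Lemma 5 (Correctness of a round).** *Suppose that each block has at most $t$ faults during Algorithm 1 and that $E$ is admissible. Every branch maps $E\,\mathrm{Enc}_K|\psi\rangle$ to a linear combination of states*
$$
E'\,\mathrm{Enc}_{K'}\,H^{\otimes}\Lambda|\psi\rangle
$$
*with $E'$ admissible and with coefficients independent of $\psi$.*

*Proof sketch.* Lemma 4(a) cancels the keys from the product of the $m$ layers. On all but $O(t)$ tracks, step 3 transfers the record of the phase errors from the temporary key to $y$.

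Rounds suffice for all circuits.

**Lemma 6 (Normal form).** *Pad a depth-$D$ circuit on $n$ qubits to $B\le n$ blocks of even size. Up to a phase and a known permutation of the outputs, it is within $\delta/4$ in operator norm of a product of $DL^{O(1)}$ rounds.*

## Supplementary Information

### Supplementary Note 1. Proofs for the code

**Proof of Lemma 1.** Each row occurs $2w+1$ times, so majority voting removes $\eta$. Identify $e$ with the polynomial $e(z)=\sum_\nu e_\nu z^\nu$. We then know $e(\alpha^s)$ for $1\le s\le R$.

Let $h_s$ be the minimal polynomial of $\alpha^{-s}$ over $\mathbb F_2$. Its degree is at most $\mu$. Call a binary polynomial $e$ of degree below $b$ *simple* if, for some product $h$ of at most $w$ of the $h_s$, the polynomial $he$ has at most $2w^2\mu$ terms.

*Vectors of size at most $w$ are simple.* A segment has the form
$$
\sigma(z)=\sum_{\nu_0\le\nu<\nu_1}\pi(\alpha^{s\nu})z^\nu,
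$$
where $\pi$ is an $\mathbb F_2$-linear coordinate map. Suppose that $h_s$ divides $h$. For $\nu_0+\deg h\le\nu<\nu_1$, the coefficient of $z^\nu$ in $h\sigma$ is
$$
\pi\big(\alpha^{s\nu}h(\alpha^{-s})\big)=0.
$$
Hence $h\sigma$ is supported in $[\nu_0,\nu_0+\deg h)\cup[\nu_1,\nu_1+\deg h)$.

Take $h$ to be the product of the $h_s$ for the segments in $e$, so that $\deg h\le w\mu$. Each segment contributes at most $2w\mu$ terms to $he$. Each unit vector contributes at most $w\mu+1\le2w\mu$. Thus $e$ is simple.

*A simple polynomial is determined by its syndrome.* Let $e,e'$ be simple, with multipliers $h,h'$, and suppose that they agree at $\alpha,\dots,\alpha^R$. The polynomial
$$
hh'(e+e')=h'(he)+h(h'e')
$$
vanishes at these points. It has at most $4w^2\mu(w\mu+1)\le R$ terms, and its degree is below $b+2w\mu\le2^\mu-1$. The powers of $\alpha$ attached to its terms are therefore distinct. Invertibility of the Vandermonde matrix forces the polynomial to vanish, so $e=e'$.

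*Decoding.* Try each of the at most $(R+1)^w$ products $h$. Standard BCH decoding [24] recovers a binary polynomial of degree below $2^\mu-1$ with at most $R/2$ terms from its values at $\alpha,\dots,\alpha^R$, in time polynomial in $2^\mu$ and $R$. Apply it to the values $h(\alpha^s)e(\alpha^s)$. Accept if the result has at most $2w^2\mu$ terms and equals $h$ times a polynomial of degree below $b$ with the given syndrome. The correct $h$ is accepted, and by uniqueness every accepted quotient equals $e$. ∎

**Proof of Lemma 2.** (a) After the Hadamard gates, the amplitude of a string $(v',p',\zeta)$ on $(\mathsf V,\mathsf Y,\mathsf P)$ is proportional to
$$
\sum_y\ \sum_{p:\ \mathrm{par}(p)=Ax+Ky}(-1)^{v'\cdot(x+A^{\mathsf T}y)+\mathrm{par}(p')\cdot y+\zeta\cdot p}.
$$
The sum over $p$ vanishes unless $\zeta=\mathrm{rep}(y')$ for some $y'$. In that case $\zeta\cdot p=y'\cdot(Ax+Ky)$, and the sum over $y$ forces $\mathrm{par}(p')=Av'+K^{\mathsf T}y'$.

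Put $x'=v'+A^{\mathsf T}y'$. The constraint becomes $\mathrm{par}(p')=Ax'+K'y'$, and the remaining sign is $(-1)^{x\cdot x'}$. These are the amplitudes of $\mathrm{Enc}_{K'}H^{\otimes b}|x\rangle$ with $\mathsf Y$ and $\mathsf P$ exchanged.

(b) Each repeated group contains at most $w<d/2$ flips, so its equality checks determine them. Subtract their contribution from the values of the checks (2). What remains is $Ae_{\mathsf V}+\mathrm{par}(e_{\mathsf P})$, with $|\mathrm{par}(e_{\mathsf P})|\le w$. Lemma 1 gives $e_{\mathsf V}$ and hence $\mathrm{par}(e_{\mathsf P})$.

(c) Write $E^\dagger E'\propto Z^gX^e$. If $e$ violates a check, the expression is zero because $Z^g$ preserves supports. Otherwise, the flip patterns of $E$ and $E'$ have the same syndrome. By (b), $e$ is trivial and $X^e\mathrm{Enc}_K=\mathrm{Enc}_K$.

It remains to consider $\mathrm{Enc}_K^\dagger Z^g\mathrm{Enc}_K$. By (a), it is conjugate to $\mathrm{Enc}_{K'}^\dagger X^g\mathrm{Enc}_{K'}$, with $\mathsf Y,\mathsf P$ exchanged in $g$. The argument just given shows that this is zero or the identity. ∎

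### Supplementary Note 2. Proofs for the primitives

**Proof of Lemma 3.** Split the $(t+1)^2$ passes into $t+1$ consecutive groups. One group has no fault, and its passes agree because the checks commute. Thus a stable syndrome exists. Any $t+1$ passes include a fault-free one, so the chosen syndrome was correctly measured in some pass. Call this the *reference pass*.

(a) All gates are Clifford gates. A branch therefore acts on the register as a product of Pauli operators and projectors onto check values. Moving the Pauli operators to the left changes only which values the projectors select.

After the reference pass, the state is thus $Z^gX^{e_0}|\mathcal C\rangle$, where $e_0$ has the chosen syndrome. Later projectors act as scalars, and the final flip pattern cancels $e_0$ modulo $\mathcal C$. Register qubits serve only as controls, so each later fault adds at most one flip to the register. Without faults, no $Z$ error occurs.

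(b) After any number of levels of $G_i$, each qubit of the tree holds the parity of an interval of the support of $a_i$. A $Z$ error on it is therefore equivalent to a $Z$ error on one segment before the tree.

A surviving qubit has so far been only a target, so flipping it is equivalent to flipping that one input. Now consider a retired qubit $u$ that was added to $u'$. Flip both inputs $u$ and $u'$. Before their CNOT, both qubits have been only targets, so no other qubit changes. The CNOT cancels the flip on $u'$, and $u$ is not used again. A flip of $u$ is thus equivalent to two input flips.

The same statements hold for $G_i^{-1}$ with errors moved after the tree. They hold for $\tilde G_i^{\pm1}$ with $X$ and $Z$ exchanged. Errors on qubits outside the tree remain single-qubit errors. A fault touches at most two qubits, so it produces at most four atoms of each type. This proves the claim for Add.

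For Check, part (a) shows that each fault in preparing the ancillas contributes at most one ancilla $Z$ error after the Hadamard gates. This error spreads to the one control coupled to that ancilla. There it is one atom, which is the whole row $a_i$ if the control is the root. Ancilla $X$ errors affect only the reported outcome.

Without errors, every ancilla outcome acts as a scalar times the projector onto the corresponding check value. Check uses $G_i$ and not $\tilde G_i$, so all its $X$ atoms are single qubits.

(c) By (b), the flip pattern at the reference pass has size at most $w$. By Lemma 2(b), the correction cancels it up to a trivial pattern. The flips created later have total weight at most $4f$, and the $Z$ errors have total size at most $4f$. Every ideal check acts as a scalar determined by the current flip pattern.

(d) For $K=0$ and $c=y$, the uniform superposition over all solutions of the checks is $\mathrm{Enc}_0|+\rangle^{\otimes b}$. Repeat the argument for (a), using the error counts of (b). ∎

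### Supplementary Note 3. Proofs for one round

**Proof of Lemma 4.** Let $C_1$ be the simplex code of length 15. Its words have weight 0 or 8, and the words of $\mathbf 1+C_1$ have weight 15 or 7. Its dual is the Hamming code, of distance 3.

Let $C_\ell$ consist of all $(z_1,\dots,z_{15})$ with $z_k\in s_k\mathbf 1+C_{\ell-1}$ for some $s\in C_1$. The coset $x\mathbf 1+C_\ell$ has the same description with $s\in x\mathbf 1+C_1$. By induction, its words have weight
$$
(-1)^{\ell-1}|s|\equiv(-1)^\ell x\pmod8.
$$

If $(g_1,\dots,g_{15})\in C_\ell^\perp$, then each $g_k$ lies in $C_{\ell-1}^\perp$, and the vector of their parities lies in $C_1^\perp$. If the total weight is odd, at least three parts have odd weight. By induction, the total weight is at least $3^\ell$.

Take the least even $\ell$ with $3^\ell>2w$. Then $m=15^\ell=O(w^3)$. ∎

**Proof of Lemma 5.** After step 1, the ideal state is a sum over the variables $x,y,p,c_1,\dots,c_r$ of all blocks, with amplitudes proportional to $\psi(x)$. Throughout step 2, these variables specify an *ideal string* at every moment between two primitives.

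We follow each term as its ideal string plus a flip pattern that is the same for all terms. An error $Z^g$ multiplies a term by $(-1)^{g\cdot(\text{ideal string})}$, up to a common sign. We record this factor when the error occurs, so $Z$ errors need not be propagated. A trivial flip merely reindexes the sum over $p$ and changes a common sign.

*Bit flips.* By Lemma 3, the faults of a block directly create at most $4t$ atoms of type $X$. During a key switch, each control qubit is used once, and a flip on it adds the single segment $a_i$ to the data. A switch therefore at most doubles the number of atoms.

Even the first call of Correct thus meets at most $2(48t+4t)=w$ atoms, including its own. Lemma 3(c) applies to every call. Just before the $j$th physical layer, the flip pattern has Hamming weight at most $4f_j$, where $f_j$ counts the faults in the preceding Correct and $\sum_jf_j\le t$. After the last Correct there is one more switch, so the final flip pattern has size at most $8t$.

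*Phase layers.* Write $\Lambda(v)$ for the diagonal entries of $\Lambda$. On a data string $v+e$, the physical layer contributes $\Lambda(v)$ times the ratio $\Lambda(v+e)/\Lambda(v)$. This ratio depends only on the bits of $v$ in the support of $e$ and on their CZ partners. Expand it as a linear combination of $Z$ errors on those qubits, and treat each summand separately.

Over the whole round, a block receives at most $8t$ single-qubit $Z$ errors from its own flips. It receives at most $4t$ from the one block to which it is joined.

The ideal values of data qubit $\nu$ at the $m$ layers form the word
$$
z_\nu=x_\nu\mathbf 1+\sum_iA_{i\nu}c_i\ \in\ x_\nu\mathbf 1+C.
$$
By Lemma 4(a), $|z_\nu|\equiv x_\nu\pmod 8$. For two qubits, in the same block or in different blocks, the number of layers at which both equal 1 is
$$
\tfrac12\big(|z_\nu|+|z_{\nu'}|-|z_\nu+z_{\nu'}|\big)\equiv x_\nu x_{\nu'}\pmod4.
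$$
The first identity handles the powers of $T$, and the second handles the CZ gates. The product of the $m$ ideal factors is therefore exactly $\Lambda(x)$.

*Phase errors.* Count each fault in preparing or measuring a key register as one $Z$ atom on that register, whatever $Z$ error it causes there. A block then has at most $24t$ atoms of type $Z$. Of these, at most $8t$ are incoming, $4t$ come directly from faults, and $12t$ come from the layers.

Call track $i$ *bad* if one of these atoms lies on its key register or on the copies of $y_i$. Also call it bad if an atom on $\mathsf V$ occurs between the two calls of Add that switch its key. Each atom makes at most one track bad.

An atom $\sigma$ on $\mathsf V$ contributes the sign $(-1)^{\sigma\cdot v}$, where
$$
v=x+\sum_i\beta_ia_i
$$
is the ideal data string at that moment. If track $i$ is not bad, then $\beta_i$ is exactly one of $y_i,c_i^{(1)},\dots,c_i^{(m)}$. On a bad track it may also be zero.

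Let $\Sigma$ be the sum of all $Z$ atoms on $\mathsf V$. The product of all signs in the block has the form
$$
(-1)^{\Sigma\cdot x+g_{\mathsf P}\cdot p}\prod_i(-1)^{\tau_iy_i+g_i\cdot c_i}.\tag{3}
$$
On a track that is not bad, each atom with $\sigma\cdot a_i=1$ toggles either $\tau_i$ or one coordinate of $g_i$. For such a track,
$$
|g_i|\le24t\le w,\qquad \tau_i+|g_i|\equiv\Sigma\cdot a_i\pmod2.\tag{4}
$$

*Reading the keys.* After the last switch, the ideal data string is $x+A^{\mathsf T}y$ again. By (3), every key register is in a product state with everything else. Measuring it contributes a scalar independent of $\psi$. Flips on it change only a sign in an $X$-basis measurement.

On a track that is not bad, the outcome satisfies $\mathrm{par}(o_i)\in g_i+C^\perp$. The search in step 3 therefore succeeds, and $g_i+g_i'$ is a vector in $C^\perp$ of weight at most $2w$. By Lemma 4(b), $g_i$ and $g'_i$ have the same parity. By (4), the correction changes the coefficient of $y_i$ to $\Sigma\cdot a_i$.

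The remaining sign is therefore
$$
(-1)^{\Sigma\cdot(x+A^{\mathsf T}y)+g_{\mathsf P}\cdot p}\prod_{i\text{ bad}}(-1)^{\tau_i'y_i}
$$
for some bits $\tau_i'$. This is the action of $Z^\Sigma$ on $\mathsf V$, of $Z^{g_{\mathsf P}}$ on $\mathsf P$, and of at most one $Z$ on $\mathsf Y$ for each bad track. Its size is at most $2\cdot24t=48t$.

Faults in step 4 can be moved before the Hadamard gates and are included in the counts above. By Lemma 2(a), step 4 applies the logical Hadamard gates and exchanges the two types of error. The resulting $X$-size is at most $48t$ and the $Z$-size is at most $8t$. ∎

**Proof of Lemma 6.** By the Solovay–Kitaev theorem [28], any two-qubit gate can be approximated up to phase, to error $\xi$, by $\mathrm{polylog}(1/\xi)$ gates from $\{H,T,\mathrm{CZ}\}$. Taking $\xi=\delta/(4nD)$ gives a circuit of depth $DL^{O(1)}$ over these gates.

Consider first a layer in which each block is joined to at most one other block. With $S=T^2$, we have $(HS)^3\propto I$ and $H^3=H$. Use three rounds. Qubits that should receive $H$ get no phase gates. All other qubits get $S$ in each round, and their $T$ and CZ gates are added to the first round. This implements the layer.

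For a general layer, label the qubits $1,\dots,Bb$ so that CZ partners receive labels of the form $2j-1,2j$. Batcher's network sorts $B$ items in depth $O(\log^2(2B))$. A sorting network also sorts $B$ sets of equal size if each comparator puts the smaller half of two sets in one block and the larger half in the other [29].

Each such comparator is a collection of disjoint swaps between two blocks. A layer of comparators therefore takes a constant number of layers of the kind already treated. After sorting, CZ partners share a block because $b$ is even, and the desired layer takes three more rounds. ∎

### Supplementary Note 4. Proofs of the main results

**Proof of Theorem 1.**

*Parameters.* Put $t=\lceil L/\log_2L\rceil$. For every even $b\le n+1$, the numbers $w,d,\mu,R,r,m$ are at most $L^{O(1)}$. Each tree has depth $O(L)$. All other parts of the primitives either act on $L^{O(1)}$ qubits or take one time step. A block thus uses $b+L^{O(1)}$ qubits, and a round has depth $L^{O(1)}$.

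Apply Lemma 6 to $UH^{\otimes n}$. The compiled circuit runs Initialize, runs Algorithm 1 for each round, and measures $\mathsf V,\mathsf Y,\mathsf P$ in the $Z$ basis. The controller removes the flips with Lemma 2(b) and computes $x=v+A^{\mathsf T}y$. It then undoes the known permutation and discards the padding.

The exhaustive searches in Lemma 1 and in step 3 have $L^{O(t)}=2^{O(L)}$ candidates. All classical work is therefore polynomial in $nD/\delta$.

Call the initialization, each round and the final measurement a *period*. There are constants $c_1,c_2$ such that a block has at most $bL^{c_1}$ locations in a period, and there are at most $2^{c_2L}$ pairs of a block and a period. Put $c_3=c_1+c_2+1$.

*Larger error rates.* The threshold theorem [13, 14] provides a constant $\epsilon_0$ such that, for $\epsilon\le\epsilon_0$, properties (a) and (b) hold with $nL^{O(1)}$ qubits and depth $DL^{O(1)}$. If $\epsilon>L^{-c_3}/4$, this number of qubits is at most $\epsilon nL^{O(1)}$, as required.

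*Weak noise.* Now let $\epsilon\le L^{-c_3}/4$, and choose
$$
B=\max\{1,\lceil2\epsilon nL^{c_3}\rceil\},\qquad b=2\lceil n/(2B)\rceil.
$$
Then $B\le n$ and $\epsilon b\le\epsilon n/B+2\epsilon\le L^{-c_3}$. The total number of qubits is at most
$$
n+2B+BL^{O(1)}\le n+(1+\epsilon n)L^{O(1)}.
$$
By a union bound, the probability that some block has more than $t$ faults in some period is at most
$$
2^{c_2L}\big(\epsilon bL^{c_1}\big)^{t+1}\le2^{c_2L}L^{-(c_2+1)t}\le2^{-L}\le\delta/4.
$$

*Correctness.* Fix a set of faulty locations for which this does not happen. Let $\tilde U$ be the product of the rounds, and let $\psi$ be the logical input. Apply Lemma 3(d), then Lemma 5 to each round, and sum over the Pauli terms. The state just before the ideal final measurement is
$$
\sum_E E\,\mathrm{Enc}_K\tilde U|\psi\rangle\otimes|\xi_E\rangle.\tag{5}
$$
The vectors $\xi_E$ contain the environment, the used ancillas and the measurement record, and they do not depend on $\psi$. Including the faults of the final measurement, each $E$ has $X$- and $Z$-size at most $49t\le w$ in every block.

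By Lemma 2(b), the vector $E\,\mathrm{Enc}_K|x\rangle$ is supported on strings that the controller decodes to $x$. The probability of decoding $x$ is therefore
$$
|\langle x|\tilde U|\psi\rangle|^2\ \Big\|\sum_EE\,\mathrm{Enc}_K|x\rangle\otimes|\xi_E\rangle\Big\|^2.
$$
By Lemma 2(c), the second factor does not depend on $x$. It equals one because the probabilities sum to one. The conditional output distribution is thus exactly that of $\tilde U|\psi\rangle$. Adding the failure probability and the approximation error of Lemma 6 proves (a).

For (b), let the encoder apply $H^{\otimes n}$, add the padding and apply $\mathrm{Enc}_0$. Equation (5) then holds for every input. Lemma 2(c) is the Knill–Laflamme condition [30], so a single recovery channel corrects every linear combination of the errors $E$. The same two error terms give (b). ∎

**Proof of Corollary 1.** Apply Theorem 1 to $U(\theta)$. With probability $\gamma$, replace its output by a uniform string. The total variation distance from $q_\theta^\gamma$ is at most $\delta$.

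Two distributions at total variation distance $\Delta$ differ by $\Delta(q_+-q_-)$ for some distributions $q_\pm$. Since $\kappa$ takes values in $[0,1]$, we have $\mathrm{MMD}^2_\kappa(q_+,q_-)\le2$. The MMD between the two original distributions is therefore at most $\sqrt2\,\Delta$. ∎

**Proof of Theorem 2.** Absorb the inverse of the target unitary into the decoders. Fix one map $\Phi_j$ and condition on a set of $s$ replaced qubits. The conditional map factors through $n+k-s$ qubits and classical data. It therefore has Kraus operators $M_a$ of rank at most $2^{n+k-s}$.

By the Cauchy–Schwarz inequality, its entanglement fidelity with the identity is
$$
4^{-n}\sum_a|\mathrm{Tr}\,M_a|^2\le4^{-n}\,2^{n+k-s}\sum_a\mathrm{Tr}\,M_a^\dagger M_a\le2^{k-s}.
$$
Averaging over the replaced set, the fidelity of $\Phi_j$ lies between $0$ and
$$
2^k(1-\epsilon/2)^{n+k}\le2^ke^{-\epsilon n/2}.
$$
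Entanglement fidelity is linear in the map, so $1/2\le\Gamma\,2^ke^{-\epsilon n/2}$. Taking logarithms proves the claim. ∎
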